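# A short proof of the iteration bound for the full Nesterov–Todd step method in circular cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Kheirfam's $O(\sqrt N\log(\langle x^0,s^0\rangle_\theta/\epsilon))$ iteration bound for the feasible full Nesterov–Todd step method over a product of $N$ circular cones. The search direction, the update parameter $1/\sqrt{3N}$ and the assumption of a strictly feasible start with proximity at most $1/\sqrt2$ are unchanged. We observe that the scaled iterates after a step dominate a pair $e+h$, $e-h$ in the order of the cone. This comparison gives strict feasibility, and inverting it bounds the new proximity. We also correct an off-by-one in the original stopping test.

**Keywords:** Circular cone optimization, Full Nesterov–Todd step, Interior-point methods, Cone order

**2020 Mathematics Subject Classification:** 90C51

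## 1. Introduction

In circular cone optimization (CCO), the objective and the equality constraints are linear, and the variable lies in a product $\mathcal Q=\mathcal Q_{\theta_1}^{n_1}\times\cdots\times\mathcal Q_{\theta_N}^{n_N}\subset R^n$ of cones

$$\mathcal Q_{\theta_j}^{n_j}=\{(x_0;\bar x)\in R\times R^{n_j-1}: x_0\ge\cot(\theta_j)\|\bar x\|\},\qquad 0<\theta_j<\tfrac\pi2,\quad n_j\ge2 .$$

Let $D$ be the diagonal matrix with blocks $\operatorname{diag}(1,\cot(\theta_j)I_{n_j-1})$, and put $\langle x,s\rangle_\theta=x^TD^2s$. For a matrix $A$ of full row rank, the primal and dual problems are

$$\min\{\langle c,x\rangle_\theta: AD^2x=b,\ x\in\mathcal Q\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal Q\}.\tag{D}$$

A feasible triple $(x,y,s)$ has duality gap $\langle x,s\rangle_\theta$. It is strictly feasible if $x,s\in\operatorname{int}\mathcal Q$.

Nesterov and Todd [7, 8] introduced the search direction used here, called the NT direction. Roos, Terlaky and Vial [11] analyzed the full-step method for linear optimization. Their analysis was extended to semidefinite optimization by de Klerk [6], to second-order cones by Zangiabadi, Gu and Roos [13], and to symmetric cones by Gu, Zangiabadi and Roos [4]. Wang et al. [12] sharpened its quadratic convergence estimate. Kheirfam [5, Theorem 1] obtained the bound for CCO, using Alzalg's Jordan algebra [1]. Recently, Papp and Varga [9] gave a short full-step analysis for general cones. It concerns a different direction and neighborhood, and it relies on the convergence theory of Newton's method for self-concordant functions.

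The proofs in [4, 5, 12, 13] pass through quadratic convergence of the proximity measure. In [5] this requires:

- bounds for the Jordan product of orthogonal vectors (Lemma 2 there);
- norm and eigenvalue comparisons between $P(x^{1/2})s$ and $x\circ s$ (Lemmas 4 and 5);
- a determinant inequality and a continuity argument for feasibility (Lemmas 6 and 9);
- similarity results for the new scaling point (Lemmas 10 and 11).

We prove the theorem of [5], with the same parameters, without any of these tools. The inequality $t+t^{-1}\ge2$ shows that the scaled iterates after a step dominate $e+h$ and $e-h$ for a single vector $h$. Since inversion reverses the cone order, the new proximity is then bounded by a sum over the eigenvalues of $h$. The proof also covers $N=1$, which [5] excludes. It does not give local quadratic convergence, which is not part of the theorem. The pseudocode in [5] stops one iteration before the gap reaches $\epsilon$; we prove the theorem for both natural corrections (Sections 3.4 and 5).

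Several ingredients are known. The difference of the scaled directions is a standard device, used for example by Darvay [2]. For his modified direction the new scaled iterates equal $e\pm h$. Permenter [10] notes the same form for the NT step when $x=\mu s^{-1}$. The expression (5) below is a version of the gradient proximity measure of [8] and of the divergence in [10]. Lemma 1 is classical. Our contribution is the comparison (6) for an NT step from a noncentral point, together with its use in (7). We know of no earlier analysis along these lines.

Section 2 collects the algebra and Section 3 describes the method. Section 4 analyzes one iteration, and Section 5 derives the iteration bound.

Throughout, $x\succeq s$ means $x-s\in\mathcal Q$, and $x\succ s$ means $x-s\in\operatorname{int}\mathcal Q$. We omit the subscript $\theta$ that [5] attaches to $\mu$, $\circ$ and $P$.

## 2. Algebraic properties of circular cones

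On a block with angle $\theta$, the Jordan product and its identity element are

$$x\circ s=(x_0s_0+\cot^2(\theta)\bar x^T\bar s;\ x_0\bar s+s_0\bar x),\qquad e=(1;0).$$

Write $\bar x=\|\bar x\|\xi$ with $\|\xi\|=1$. Then $x=\lambda_+c_++\lambda_-c_-$, where

$$\lambda_\pm=x_0\pm\cot(\theta)\|\bar x\|,\qquad c_\pm=\tfrac12(1;\pm\tan(\theta)\xi).$$

The quadratic representation is $P(u)x=2u\circ(u\circ x)-u^2\circ x$. These definitions extend blockwise to $R^n$. We use the trace inner product and its norm,

$$\langle x,s\rangle:=2\langle x,s\rangle_\theta,\qquad \|x\|_F:=\sqrt{\langle x,x\rangle}.$$

We need three basic facts [3, Chapters II and III].

**(F1)** Each $x$ has a decomposition $x=\sum_{i=1}^{2N}\lambda_ic_i$ as above, in which the $c_i$ are orthonormal and sum to $e$. We have $x\succeq0$ iff all eigenvalues $\lambda_i$ are nonnegative, and $x\succ0$ iff all are positive. Powers are given by $x^t=\sum_i\lambda_i^tc_i$.

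**(F2)** If $x,s\succeq0$, then $\langle x,s\rangle\ge0$.

**(F3)** For $u\succ0$, the map $P(u)$ is self-adjoint and maps each of $\mathcal Q$ and $\operatorname{int}\mathcal Q$ onto itself. Moreover, for $x\succ0$,

$$P(u)e=u^2,\qquad P(u)^{-1}=P(u^{-1}),\qquad (P(u)x)^{-1}=P(u)^{-1}x^{-1}.$$

For circular cones these facts can be checked directly. (F1) follows from the formulas above, and (F2) from the Cauchy–Schwarz inequality. For (F3), the substitution $x\mapsto Dx$ reduces each block to $\theta=\pi/4$. With $J=\operatorname{diag}(1,-I)$ and $\det x=x^TJx$, we then have

$$x^{-1}=\frac{Jx}{\det x},\qquad P(u)=2uu^T-(\det u)J,\qquad P(u)JP(u)=(\det u)^2J .$$

These formulas give the identities in (F3). They also show that $P(u)$ permutes the two components $\pm\operatorname{int}\mathcal Q$ of $\{\det x>0\}$. It preserves each because $P(u)e=u^2\succ0$.

**Lemma 1.** *If $p\succeq u\succ0$, then $0\prec p^{-1}\preceq u^{-1}$.*

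*Proof.* Let $T=P(u^{-1/2})$. By (F3), $Tp\succeq Tu=e$, so all eigenvalues of $Tp$ are at least $1$. Hence $0\prec T^{-1}p^{-1}=(Tp)^{-1}\preceq e$. Now apply $T$ and use $Te=u^{-1}$. $\square$

## 3. The feasible full NT-step algorithm

### 3.1. The central path

For $\mu>0$, the $\mu$-center is the strictly feasible triple with $x\circ s=\mu e$. Its duality gap is $N\mu$. The method follows these points approximately as $\mu$ decreases.

### 3.2. The search direction

For $x,s\succ0$, the NT scaling point is $w=P(x^{1/2})(P(x^{1/2})s)^{-1/2}\succ0$. Its defining property [7, 8] is that $W:=P(w^{1/2})$ satisfies $W^{-1}x=Ws$. Given $\mu>0$, define $v\succ0$ by

$$x=\sqrt\mu\,Wv,\qquad s=\sqrt\mu\,W^{-1}v .$$

The NT direction consists of $\Delta x=\sqrt\mu\,Wd_x$, $\Delta y$ and $\Delta s=\sqrt\mu\,W^{-1}d_s$, where

$$AD^2\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=v^{-1}-v.\tag{1}$$

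This is system (9) of [5]. The first two equations place $d_x$ in the kernel of $AD^2W$ and $d_s$ in the range of $WA^T$. These spaces are orthogonal complements, because $\langle d,WA^Ty\rangle=2y^TAD^2Wd$. Hence (1) has a unique solution, and

$$\langle d_x,d_s\rangle=0.\tag{2}$$

The full step $(x_+,y_+,s_+)=(x+\Delta x,y+\Delta y,s+\Delta s)$ preserves the equality constraints, and

$$x_+=\sqrt\mu\,W(v+d_x),\qquad s_+=\sqrt\mu\,W^{-1}(v+d_s).\tag{3}$$

### 3.3. The proximity measure

As in [5], let $\delta(x,s;\mu)=\frac12\|v^{-1}-v\|_F$. By (F3), all $p,q\succ0$ satisfy

$$\langle Wp,W^{-1}q\rangle=\langle p,q\rangle,\qquad \langle (Wp)^{-1},(W^{-1}q)^{-1}\rangle=\langle p^{-1},q^{-1}\rangle.\tag{4}$$

Expand $\|v^{-1}-v\|_F^2$, using $\langle v,v^{-1}\rangle=2N$ and (4) with $p=q=v$. This gives

$$4\delta(x,s;\mu)^2=\frac{\langle x,s\rangle}{\mu}+\mu\langle x^{-1},s^{-1}\rangle-4N\tag{5}$$

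for all $x,s\succ0$ and $\mu>0$. The right-hand side contains no scaling point, so we will not need the scaling point of the next iterate.

### 3.4. The algorithm

> **Algorithm**
>
> **Input:** $\epsilon>0$; $\beta\in(0,1)$; a strictly feasible $(x^0,y^0,s^0)$ with $\delta(x^0,s^0;\mu^0)\le1/\sqrt2$, where $\mu^0=\langle x^0,s^0\rangle_\theta/N$.
>
> Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$.
>
> **While** $\langle x,s\rangle_\theta>\epsilon$:
>
> 1. solve (1) and set $(x,y,s):=(x_+,y_+,s_+)$;
> 2. set $\mu:=(1-\beta)\mu$.

The iterates are those of [5], and the starting assumptions are those of [5, Lemma 15]. The only change is the loop test, which reads $N\mu>\epsilon$ in [5].

A change is necessary. By Lemma 2 below, a step taken with parameter $\mu$ produces the gap $N\mu$. Thus a step taken while $N\mu>\epsilon$ always leaves a gap larger than $\epsilon$. One can either test the gap, as above, or keep the test and exchange steps 1 and 2. The latter order is the one described in the prose of [5, Section 3.4].

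## 4. Analysis of the algorithm

In this section, $(x,y,s)$ is strictly feasible, $\mu>0$, and $\delta:=\delta(x,s;\mu)$. Put

$$p=v+d_x,\qquad q=v+d_s,\qquad h=\tfrac12(d_x-d_s).$$

By (2) and (1), $\|h\|_F=\frac12\|d_x+d_s\|_F=\delta$. So the eigenvalues $\eta_1,\dots,\eta_{2N}$ of $h$ satisfy $\sum_i\eta_i^2=\delta^2$.

### 4.1. Feasibility and duality gap

**Lemma 2.** *If $\delta<1$, then*

$$p\succeq e+h\succ0,\qquad q\succeq e-h\succ0.\tag{6}$$

*Moreover, the full NT step is strictly feasible and $\langle x_+,s_+\rangle_\theta=N\mu$.*

*Proof.* The last equation of (1) gives

$$p=\tfrac12(v+v^{-1})+h,\qquad q=\tfrac12(v+v^{-1})-h.$$

Since $t+t^{-1}\ge2$ for $t>0$, (F1) gives $\frac12(v+v^{-1})\succeq e$. Since $|\eta_i|\le\delta<1$, it also gives $e\pm h\succ0$. This proves (6), and $x_+,s_+\succ0$ follows from (3) and (F3). Finally, by (1)–(4),

$$\frac{\langle x_+,s_+\rangle}{\mu}=\langle p,q\rangle=\langle v,v+d_x+d_s\rangle=\langle v,v^{-1}\rangle=2N.\qquad\square$$

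### 4.2. Proximity after an iteration

**Lemma 3.** *If $\delta<1$ and $0\le\beta<1$, then*

$$4\delta\big(x_+,s_+;(1-\beta)\mu\big)^2\le(1-\beta)\frac{\delta^2}{1-\delta^2}+\frac{2N\beta^2}{1-\beta}.$$

*Proof.* By (6) and Lemma 1, $0\prec p^{-1}\preceq(e+h)^{-1}$ and $0\prec q^{-1}\preceq(e-h)^{-1}$. Applying (F2) to one factor at a time, and then (F1) to $h$, we obtain

$$\langle p^{-1},q^{-1}\rangle\le\big\langle(e+h)^{-1},(e-h)^{-1}\big\rangle=\sum_{i=1}^{2N}\Big(1+\frac{\eta_i^2}{1-\eta_i^2}\Big)\le2N+\frac{\delta^2}{1-\delta^2}.\tag{7}$$

By (3)–(5) and Lemma 2,

$$4\delta\big(x_+,s_+;(1-\beta)\mu\big)^2=\frac{2N}{1-\beta}+(1-\beta)\langle p^{-1},q^{-1}\rangle-4N.$$

Insert (7) and use $\frac1{1-\beta}+(1-\beta)-2=\frac{\beta^2}{1-\beta}$. $\square$

## 5. Complexity of the algorithm

If $\epsilon\ge\langle x^0,s^0\rangle_\theta$, no iteration is performed. We therefore assume $0<\epsilon<\langle x^0,s^0\rangle_\theta$ and put

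$$K=\Big\lceil\sqrt{3N}\,\log\frac{\langle x^0,s^0\rangle_\theta}{\epsilon}\Big\rceil .$$

**Theorem 1.** *Let $N\ge1$ and $\beta=1/\sqrt{3N}$. Let $(x^0,y^0,s^0)$ be strictly feasible, with $\langle x^0,s^0\rangle_\theta=N\mu^0$ and $\delta(x^0,s^0;\mu^0)\le1/\sqrt2$. Then every iterate of the Algorithm is strictly feasible and satisfies $\delta(x^k,s^k;\mu^k)\le1/\sqrt2$. The Algorithm stops after at most $K+1$ iterations, and its output satisfies $\langle x,s\rangle_\theta\le\epsilon$.*

*Proof.* Suppose that iterate $k$ is strictly feasible and has $\delta^2\le\frac12$. By Lemma 2, iterate $k+1$ is strictly feasible. Since $\delta^2/(1-\delta^2)\le1$ and $2N\beta^2=\frac23\le1-\beta^2$, Lemma 3 gives

$$4\delta(x^{k+1},s^{k+1};\mu^{k+1})^2\le(1-\beta)+(1+\beta)=2.$$

The first assertion follows by induction. For $k\ge1$, Lemma 2 now yields

$$\langle x^k,s^k\rangle_\theta=N\mu^{k-1}=(1-\beta)^{k-1}\langle x^0,s^0\rangle_\theta\le\exp(-\beta(k-1))\,\langle x^0,s^0\rangle_\theta .$$

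The right-hand side is at most $\epsilon$ once $k-1\ge K$. $\square$

This is the $O(\sqrt N\log(\langle x^0,s^0\rangle_\theta/\epsilon))$ bound of [5, Theorem 1]. The same proof covers the pseudocode exactly as printed in [5]. That version stops one iteration earlier, hence after at most $K$ iterations, with a gap in $(\epsilon,\epsilon/(1-\beta)]$.

The other correction mentioned in Section 3.4 follows from the same lemmas.

**Corollary 1.** *Under the assumptions of Theorem 1, exchange steps 1 and 2 and use the loop test $N\mu>\epsilon$. The resulting method stops after at most $K$ iterations, at a strictly feasible triple with $\langle x,s\rangle_\theta\le\epsilon$.*

*Proof.* We show that an iteration preserves strict feasibility together with the conditions $\langle x,s\rangle_\theta=N\mu$ and $\delta(x,s;\mu)^2\le\frac12$. By (5), these conditions imply $\mu\langle x^{-1},s^{-1}\rangle\le2N+2$. Put $t=1-\beta\in[\frac13,1]$. Using (5) again,

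$$4\delta(x,s;t\mu)^2\le\frac{2N}{t}+t(2N+2)-4N=\frac2{3t}+2t\le\frac83,$$

where the last inequality is equivalent to $(3t-1)(t-1)\le0$. Thus the step is taken with $\delta^2\le\frac23$. By Lemma 2 it is strictly feasible and produces the gap $Nt\mu$. Lemma 3, applied at $t\mu$ with update parameter $0$, gives $4\delta(x_+,s_+;t\mu)^2\le2$, as required.

After $k$ iterations the gap is therefore $N\mu^k=(1-\beta)^k\langle x^0,s^0\rangle_\theta$, which is at most $\epsilon$ for $k\ge K$. $\square$
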